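# A Note on the Limits of Decidable Substitutes for Observation Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observation consistency (OC) is used to transfer observability between a discrete-event plant and its abstraction. Both OC and the stronger modified observation consistency (MOC) are known to be undecidable, even for finite automata. We study which plants a decidable substitute for OC can accept. For finite automata, we construct a condition that follows from MOC, implies OC, and is decidable in polynomial space. We prove that every such condition is PSPACE-hard. For linear, deterministic context-free plants, every condition between MOC and OC is undecidable, and OC itself is $\Pi^0_2$-complete. Every condition between MOC and OC is also undecidable for finite automata composed with two membership testers for any fixed non-regular language. Finally, call a low-level observation universal if it excludes no high-level string with the corresponding high-level observation. We show that no decidable condition implying OC accepts all finite automata that have infinitely many universal observations for each high-level observation.

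## 1. Introduction

Hierarchical supervisory control avoids the large state space of a discrete-event system by designing the supervisor for an abstraction. Under partial observation, this requires that observability can be transferred between the two levels. Boutin et al. [2] proved that *observation consistency* (OC) and *local observation consistency* (LOC) together suffice.

Masopust [8] showed that OC is undecidable for linear, deterministic context-free languages, and left the regular case open. Should that case be undecidable too, he asked for a decidable condition that implies OC without forcing all observable events to be high-level. Komenda and Masopust [7] introduced the stronger *modified observation consistency* (MOC), which holds whenever the observable and the high-level alphabets are comparable by inclusion. They proved both conditions PSPACE-hard for finite automata and undecidable for one-turn deterministic pushdown automata. Recently, Miao, Komenda, Masopust, and Ji [10] proved both conditions undecidable for finite automata, and PSPACE-complete if every cycle contains an observable high-level event. These lower bounds concern two particular conditions. They leave open whether some other condition could serve the same purpose and be easier to verify.

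In this paper, we prove lower bounds for all *sound* conditions, that is, for all conditions that can replace OC in the theorem of Boutin et al. Since the empty condition is sound, we must prescribe which plants are to be accepted. We do so in terms of *universal* observations, the low-level observations that exclude no high-level string with the corresponding high-level observation. The table gives the least possible complexity of a sound condition.

| The condition accepts all plants in which, for each high-level observation, | Finite automata | One-turn deterministic pushdown automata |
|---|---|---|
| all observations are universal (MOC) | PSPACE-complete | $\Pi^0_1$-complete |
| all but finitely many, and at least one, are universal | decidable | undecidable |
| infinitely many are universal | undecidable | $\Pi^0_2$-complete |

The first entry answers the question of [8] with a decidable condition that lies between two undecidable ones. It applies to all finite automata and covers every sufficient condition for MOC. We also show that this possibility characterizes regularity: it is lost when finite automata are composed with two membership testers for any fixed non-regular language. If that language is deterministic context-free, one tester is enough.

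## 2. Preliminaries and definitions

We use the standard terminology of supervisory control [3], automata [5], and rational relations [1]. The classes $\Pi^0_1$ and $\Pi^0_2$ consist of the sets defined by $\forall$- and $\forall\exists$-statements over decidable predicates [12]. Hardness refers to many-one reductions, which run in polynomial time in the case of PSPACE.

A *projection* erases the events outside a given subalphabet. We write $\parallel$ for parallel composition and $w^R$ for the reversal of $w$. A *generator* $G$ is a deterministic finite automaton with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. We use the same notation for nondeterministic finite automata (NFAs), which may have $\varepsilon$-moves.

A *plant* is a nonempty prefix-closed language $L\subseteq\Sigma^*$ together with sets $\Sigma_o,\Sigma_{hi},\Sigma_c\subseteq\Sigma$ of observable, high-level, and controllable events. Let $P$ be the projection to $\Sigma_o$. A prefix-closed $S\subseteq L$ is *observable* if, for all $s,s'\in S$ with $P(s)=P(s')$ and all $e\in\Sigma_c$, the conditions $se\in L$ and $s'e\in S$ imply $se\in S$.

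Besides generators, we use two descriptions of plants. A *one-turn plant* is the set of strings readable by a deterministic pushdown automaton whose stack never grows after it has shrunk. Such a language is linear and deterministic context-free.

For a fixed language $K\subseteq\Gamma^*$, the *tester* of $K$ is the prefix-closed language
$$D(K)=\Gamma^*\ \cup\ K\top\ \cup\ (\Gamma^*\setminus K)\bot ,$$
where $\top$ and $\bot$ are new events. A tester thus answers a single membership query. A *$(K,k)$-plant* has the form $L(G)\parallel D_1\parallel\dots\parallel D_k$, where the $D_i$ are copies of $D(K)$ over pairwise disjoint subsets of the alphabet of the generator $G$. It is described by $G$ and the alphabets. The case $k=0$ gives ordinary generators.

## 3. Observation consistency

Let $A$ be the projection to $\Sigma_{hi}$, and put
$$I=\Sigma_o\cap\Sigma_{hi},\qquad H=\Sigma_{hi}\setminus\Sigma_o,\qquad O=\Sigma_o\setminus\Sigma_{hi}.$$
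The remaining events are *hidden*. Let $P_{hi}\colon\Sigma_{hi}^*\to I^*$ and $A_o\colon\Sigma_o^*\to I^*$ be the projections, so that $P_{hi}A=A_oP$. Every string factors uniquely as $w_0i_1w_1\cdots i_mw_m$, where $i_j\in I$ and no $w_j$ contains an event of $I$. We call the $w_j$ its *blocks*.

For $t\in A(L)$, let $\mathrm{Obs}(t)=\{P(s)\mid s\in L,\ A(s)=t\}$. For a *high-level observation* $y\in P_{hi}A(L)$, let
$$T_y=\{t\in A(L)\mid P_{hi}(t)=y\},\qquad W_y=\bigcup_{t\in T_y}\mathrm{Obs}(t),\qquad U_y=\bigcap_{t\in T_y}\mathrm{Obs}(t).$$
Then $W_y=\{w\in P(L)\mid A_o(w)=y\}$. The elements of $U_y$ are the *universal* observations. We state OC and MOC in the form of [10, Proposition 1].

**Definition 1** ([2, 7]). A plant $L$ is

- *OC* if $\mathrm{Obs}(t)\cap\mathrm{Obs}(t')\ne\emptyset$ for all $y$ and all $t,t'\in T_y$;
- *MOC* if $U_y=W_y$ for all $y$;
- *LOC* if, whenever $s,s'\in L$ and $e\in\Sigma_c\cap\Sigma_{hi}$ satisfy $P(s)=P(s')$ and $A(s)e,A(s')e\in A(L)$, there are $u,u'\in(\Sigma\setminus\Sigma_{hi})^*$ with $P(u)=P(u')$ and $sue,s'u'e\in L$.

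We need the theorem of Boutin et al. only for prefix-closed specifications. We recall the argument because our plants need not be regular.

**Theorem 2** ([2]). *Let $L$ be OC and LOC. A prefix-closed $S\subseteq A(L)$ is observable with respect to $A(L)$, $I$, and $\Sigma_c\cap\Sigma_{hi}$ if and only if $S\parallel L$ is observable with respect to $L$, $\Sigma_o$, and $\Sigma_c$.*

*Proof.* If $s,s',e$ violate observability of $S\parallel L$, then $e\in\Sigma_{hi}$, and $A(s),A(s'),e$ violate observability of $S$. Conversely, let $t,t',e$ violate observability of $S$. OC gives $s,s'\in L$ with abstractions $t,t'$ and $P(s)=P(s')$. With $u,u'$ given by LOC, the triple $su,s'u',e$ violates observability of $S\parallel L$. ∎

**Definition 3.** A *condition* is a set of plant descriptions. It is *sound* if the equivalence of Theorem 2 holds for every LOC plant satisfying the condition and every finite prefix-closed $S\subseteq A(L)$.

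In particular, every condition that implies OC is sound. We now introduce three such conditions.

**Definition 4.** An observation $w\in P(L)$ is *short* if deleting one or more occurrences of events of $O$ from $w$ never gives a string of $P(L)$. A plant is

- *short observation consistent* (SOC) if every short observation is universal;
- *almost MOC* if $U_y\neq\emptyset$ and $W_y\setminus U_y$ is finite for all $y$;
- *rich* if $U_y$ is infinite for all $y$.

An element of $W_y$ of minimal length is short. Hence each of the three conditions makes all the sets $U_y$ nonempty and implies OC. In particular, for every plant,
$$\text{MOC}\ \Longrightarrow\ \text{SOC}\ \Longrightarrow\ \text{OC}.\tag{1}$$
Both implications are strict. With $H=\{a\}$ and $O=\{b\}$, the plant $a^*\cup b^*$ is SOC but not MOC, and the plant $\{\varepsilon,b,ba\}$ is OC but not SOC.

## 4. Main Results

We begin with two lemmas. The first turns a failure of OC into a failure of every sound condition. For a plant $L$, let
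$$\widehat L=L\,\{\varepsilon,f,fe\},$$
where $f$ and $e$ are new events of $I$, and $e$ is the only controllable event. For every description used below, $\widehat L$ is obtained by adding two control states.

**Lemma 5.** *If $L$ is MOC or rich, then $\widehat L$ has the same property. If $L$ is not OC, then $\widehat L$ satisfies no sound condition.*

*Proof.* For $t\in A(L)$ and $x\in\{\varepsilon,f,fe\}$, the observation set of $tx$ in $\widehat L$ is $\mathrm{Obs}(t)x$. This gives the first claim.

The plant $\widehat L$ is LOC. Indeed, if $s\in\widehat L$ and $A(s)e\in A(\widehat L)$, then $s\in Lf$, so $u=u'=\varepsilon$ works.

Now let $t,t'\in T_y$ have disjoint observation sets in $L$, and let $S$ be the prefix closure of $\{tfe,t'f\}$. Since $t\ne t'$, the triple $t'f,tf,e$ violates observability of $S$. A violation for $S\parallel\widehat L$ would have the form $r'f,rf,e$ with $r,r'\in L$, $A(r)=t$, $A(r')=t'$, and $P(r)=P(r')$. No such strings exist. Thus $S\parallel\widehat L$ is observable and $S$ is not. ∎

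The second lemma encodes universality problems. Let $B$ be an NFA whose events are those of the testers $D_1,\dots,D_k$ and those of a further, disjoint alphabet $\Delta$. Let $N(B)$ be the projection of $L_m(B)\parallel D_1\parallel\dots\parallel D_k$ to $\Delta$. In other words, $B$ reads an input over $\Delta$ and may send one query to each tester, letter by letter.

**Lemma 6.** *From $B$, one can construct in polynomial time a $(K,k)$-plant that is MOC if $N(B)=\Delta^*$ and is not OC otherwise.*

*Proof.* Take new events $a,b,c$, and set $H=\{a\}$, $O=\{b\}$, and $I=\Delta\cup\{c\}$. The tester events are hidden. Construct an NFA generating the prefix-closed language
$$\{\varepsilon,a,b,ab\}\Delta^*\ \cup\ \{\varepsilon,ab\}\Delta^*c\ \cup\ \{a,b\}L(B)\ \cup\ \{a,b\}L_m(B)c .$$
Make it a generator by prefixing the label of each transition with its own new hidden event, and compose it with the testers.

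Let $y\in\Delta^*$. Then $T_y=\{y,ay\}$, and both strings have the observation set $\{y,by\}$. Moreover, $T_{yc}=\{yc,ayc\}$. If $y\in N(B)$, both of these strings have the observation set $\{yc,byc\}$. If $y\notin N(B)$, then $\mathrm{Obs}(yc)=\{yc\}$ and $\mathrm{Obs}(ayc)=\{byc\}$ are disjoint. ∎

We first treat regular plants. The upper bound in the next theorem uses blocks, as does [10, Theorem 3]. There, the plant is assumed to have bounded blocks. Here, the plant is arbitrary and the blocks of high-level strings remain unbounded.

**Theorem 7.** *For generators, SOC is decidable in polynomial space. Every sound condition satisfied by all MOC generators is PSPACE-hard. In particular, SOC is PSPACE-complete.*

*Proof.* Universality of NFAs is PSPACE-complete [9], so the lower bound follows from Lemmas 5 and 6 with $k=0$. It applies to SOC by (1).

For the upper bound, let $L=L(G)$, where $G$ has $n$ states. We use the following fact.

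$(*)$ If a block of the label of a path in $G$ contains at least $n$ occurrences of events of $O$, then a factor $r$ of that block labels a cycle on the path and satisfies $1\le|P(r)|\le n$.

To see this, consider the state at the start of the block and the states after the first $n$ of these occurrences. Two of them coincide. Since the cycle can be removed, all blocks of a short observation are shorter than $n$.

SOC fails exactly when there are strings
$$w=w_0i_1w_1\cdots i_mw_m,\qquad t=t_0i_1t_1\cdots i_mt_m$$
such that $w$ is a short observation, $t\in A(L)$, and $w\notin\mathrm{Obs}(t)$. A nondeterministic algorithm guesses $w_0$, then $t_0$ letter by letter, then $i_1$ and $w_1$, and so on. Of the two strings, it stores only the current block $w_j\in O^*$, where $|w_j|<n$.

The algorithm runs the subset construction on the fly for three NFAs. The first checks $t\in A(L)$, and the second checks $w\in P(L)$. The third simulates the second while skipping at least one input letter from $O$, and it must reject $w$. Each has at most $2n$ states.

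The algorithm also maintains a set $X$ of pairs $(q,p)$, where $q$ is a state and $p$ is a prefix of $w_j$. Such a pair is in $X$ if some string $s$ leads from the initial state to $q$, $A(s)$ is the part of $t$ guessed so far, and $P(s)=w_0i_1\cdots w_{j-1}i_jp$.

To *close* $X$, add all pairs reachable by hidden transitions and by $O$-transitions that extend $p$ within $w_j$. Initially, $X$ is the closure of $\{(q_0,\varepsilon)\}$, where $q_0$ is the initial state. On a letter of $H$, apply its transitions and close. On $i_{j+1}$, keep the pairs with $p=w_j$, apply the transitions under $i_{j+1}$, reset $p$ to $\varepsilon$, and close with respect to $w_{j+1}$. At the end, $w\notin\mathrm{Obs}(t)$ if and only if no pair of $X$ has $p=w_m$.

Since $|X|\le n^2$, the algorithm uses polynomial space. Savitch's theorem [5] completes the proof. ∎

A decidable condition can also tolerate finitely many non-universal observations for each $y$, with no bound on their number or length.

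**Theorem 8.** *For generators, there is a decidable condition that implies OC and is satisfied by all SOC plants and all almost MOC plants.*

*Proof.* Let $L=L(G)$, where $G$ has $n$ states. A *pattern* is a triple $(\alpha,v,\beta)$, where $\alpha,\beta\in\Sigma_o^*$ have all blocks shorter than $n$, and $v\in O^*$ has length at most $n$. A string $t$ *fits* the pattern if there is $s_1s_2\in L$ such that

1. $A(s_1s_2)=t$, $P(s_1)=\alpha v^{k_1}$, and $P(s_2)=v^{k_2}\beta$ for some $k_1,k_2\ge0$ whose sum is divisible by $n!$, and
2. the state reached by $s_1$ has a cycle whose label $r$ satisfies $A(r)=\varepsilon$ and $P(r)=v^\ell$ for some $1\le\ell\le n$.

If $v=\varepsilon$, the empty cycle is allowed. Our condition is the following.

> For every high-level observation $y$, there is a pattern with $A_o(\alpha\beta)=y$ that every $t\in T_y$ fits.

If $t$ fits the pattern, then repeating $r$ shows that $\alpha v^k\beta\in\mathrm{Obs}(t)$ for all sufficiently large multiples $k$ of $n!$. Hence the condition implies OC.

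Conversely, we claim that $t$ fits the pattern if $\alpha v^k\beta\in\mathrm{Obs}(t)$ for some multiple $k\ge n(|t|+1)$ of $n!$. Write a witnessing string as $s'r_1\cdots r_ks''$ with $P(s')=\alpha$, $P(r_i)=v$, and $P(s'')=\beta$. At most $|t|$ of the factors $r_i$ contain a high-level event, so some $n$ consecutive factors contain none. Two of their $n+1$ boundary states coincide. This gives the required cycle and proves the claim.

If $L$ is SOC, take a short $w\in W_y$ and the pattern $(w,\varepsilon,\varepsilon)$. If $L$ is almost MOC, there are two cases.

- *The set $W_y$ is finite.* Take $w\in U_y$. Its blocks are shorter than $n$, since otherwise repeating the cycle from $(*)$ would make $W_y$ infinite. Again, $(w,\varepsilon,\varepsilon)$ works.
- *The set $W_y$ is infinite.* Then one of its elements has a block of length at least $n$. By $(*)$, this element is the observation of some $s_1rs_2\in L$, where $r$ labels a cycle, $v=P(r)\in O^+$, and $|v|\le n$. Remove cycles within the blocks of $s_1$ and of $s_2$ until $\alpha=P(s_1)$ and $\beta=P(s_2)$ have blocks shorter than $n$. Then $\alpha v^*\beta\subseteq W_y$. Hence $\alpha v^k\beta$ is universal for all large $k$, and every $t\in T_y$ fits by the claim.

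It remains to decide the condition. Encode a pattern with $A_o(\alpha\beta)=i_1\cdots i_m$ as $[\pi_0]i_1[\pi_1]\cdots i_m[\pi_m]$. Here $\pi_j$ is the $j$th block of $\alpha\beta$, except in the block where $\alpha$ meets $\beta$. There, $\pi_j=(x,v,z)$, with $x$ the last block of $\alpha$ and $z$ the first block of $\beta$. The symbols $[\pi_j]$ range over a finite alphabet. Encode the pattern together with $t=t_0i_1\cdots i_mt_m$ as
$$[\pi_0]\,t_0\,i_1\,[\pi_1]\,t_1\cdots i_m\,[\pi_m]\,t_m .$$

An NFA recognizes the codes in which $t$ fits the pattern. It remembers the current $\pi_j$ and simulates $G$, reading high-level events from the input and performing the other events as $\varepsilon$-moves. It matches the simulated events of $O$ against $\pi_j$. In the exceptional block, it matches them against $xv^{k_1}v^{k_2}z$, counts $k_1+k_2$ modulo $n!$, and checks item 2 at the guessed end of $s_1$. Item 2 depends only on the state and on $v$, and can be computed in advance.

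Take the codes with $t\in A(L)$ that this NFA rejects, and erase the events of $H$. The result is the regular set of codes of those patterns that some corresponding $t$ does not fit. Complement it within the codes of patterns, and erase the symbols $[\pi_j]$. This effectively gives a regular language $Y\subseteq I^*$, and the condition is the decidable inclusion $P_{hi}A(L)\subseteq Y$. ∎

The next theorem shows that "all but finitely many" cannot be replaced by "infinitely many". Its proof checks the even and the odd steps of a computation separately, a classical device [4]. The additional difficulty is that one observation must pass all checks when the machine accepts, whereas two checks must exclude all observations when it rejects.

**Theorem 9.** *No decidable sound condition is satisfied by all rich generators.*

*Proof.* No decidable set contains all deterministic Turing machines that accept the empty input and none that reject it [12]. By Lemma 5, it therefore suffices to construct from a machine $M$ a generator that is rich if $M$ accepts and is not OC if $M$ rejects.

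Write configurations as strings over an alphabet $\Gamma$ that includes the states. We assume that $M$ stops only in its accepting or rejecting state, and we let halting configurations step to themselves. The step relation $\vdash$ is then a rational partial function, and the computation $c_0\vdash c_1\vdash\cdots$ on the empty input is infinite.

Let $Z$ be the regular set of strings $z=z_0\#z_1\#\cdots z_m\#$, with $z_l\in\Gamma^*$, such that $z_0=c_0$, the accepting state occurs in $z_m$, and the rejecting state does not occur in $z$. A *challenge* is a string $p\,u_1\#\cdots u_k\#$ with $p\in\{0,1\}$ and $u_j\in\Gamma^*$. The string $z$ *passes* this challenge if, for every $j\in\{1,\dots,k\}$ such that $l=p+2(j-1)<m$,
$$z_l\ne u_j\qquad\text{or}\qquad u_j\vdash z_{l+1}.\tag{2}$$

Passing is an effectively rational relation. A two-tape automaton reads $p$ and skips $z_0\#$ if $p=1$. For each $j$, it guesses an alternative of (2), compares $u_j$ with the relevant one of $z_l$ and $z_{l+1}$, and skips the other. It stops checking when the challenge is exhausted or fewer than two of the strings $z_l$ remain.

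With new letters $b_0,b_1$, the relation
$$\rho=\{(x,z)\mid z\in Z\text{ passes the challenge }x\}\ \cup\ \{(x,b_p)\mid x\text{ is a challenge starting with }p\}$$
is thus rational. Let $O=\Gamma\cup\{\#,b_0,b_1\}$, and rename the letters of challenges to an alphabet $H_0$ disjoint from $O$. By Nivat's theorem [1], we can construct a regular $J\subseteq(H_0\cup O)^*$ such that the pairs of projections of its strings to $H_0$ and $O$ form exactly $\rho$. Using an end marker as in [10], set
$$L=(H_0\cup O)^*\cup J@,\qquad H=H_0\cup\{@\},\qquad I=\emptyset .$$
This language is regular and prefix-closed. Its high-level strings are the strings of $H_0^*$, with observation set $O^*$, and the strings $x@$ for challenges $x$, with $\mathrm{Obs}(x@)=\{w\mid(x,w)\in\rho\}$.

Assume that $M$ accepts. For all large $m$, the string $c_0\#\cdots c_m\#$ belongs to $Z$. It passes every challenge, because $u_j=c_l$ implies $u_j\vdash c_{l+1}$. Hence $U_\varepsilon$ is infinite, and $L$ is rich.

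Assume that $M$ rejects, and let $c_r$ be a rejecting configuration. For $p=0,1$, consider the challenge
$$x_p=p\,c_p\#c_{p+2}\#\cdots c_{p+2r}\# .$$
A common observation of $x_0@$ and $x_1@$ is neither $b_0$ nor $b_1$, so it is a string $z\in Z$ that passes both challenges. We have $z_0=c_0$. If $z_l=c_l$ and $l<\min(m,r)$, then (2) for the challenge with $p=l\bmod2$ gives $z_{l+1}=c_{l+1}$. Consequently, if $m\ge r$, the rejecting state occurs in $z$. If $m<r$, the accepting state does not occur in $z_m=c_m$. Both cases contradict $z\in Z$, so $L$ is not OC. ∎

We turn to non-regular plants, where even the MOC plants cannot all be accepted. The idea of simulating counters with the Myhill–Nerode classes of an arbitrary non-regular language is due to Zetzsche, Kuske, and Lohrey [13], who use nested Boolean operations and rational transductions. The encoding below needs only two membership queries.

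**Theorem 10.** *Let $K$ be a non-regular language. Every sound condition satisfied by all MOC $(K,2)$-plants is $\Pi^0_1$-hard. If $K$ is also deterministic context-free, the same holds for $(K,1)$-plants.*

*Proof.* It is $\Pi^0_1$-complete to decide whether a deterministic two-counter machine $C$, started with zero counters, fails to halt [11]. By Lemmas 5 and 6, it suffices to construct $B$ such that $N(B)=\Delta^*$ if and only if $C$ does not halt.

Let $K\subseteq\Gamma^*$. A string $z$ *separates* $x$ and $x'$ if exactly one of $xz$ and $x'z$ is in $K$. Call $(x,x',z)$ *exact* if $z$ is a shortest string separating $x$ and $x'$.

There are exact triples with $z$ of every length. Indeed, if these lengths were bounded by $m$, each left quotient of $K$ would be determined by its strings of length at most $m$, and $K$ would be regular. Moreover, if $(x,x',\gamma z)$ is exact and $\gamma\in\Gamma$, then $(x\gamma,x'\gamma,z)$ is exact.

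A *record* is a string
$$q\,x_1\#x_1'\#x_2\#x_2'\#u_1\#u_2\#,$$
where $q$ is a state of $C$, $x_j,x_j'\in\Gamma^*$, and $u_j\in(\Gamma\times\Gamma)^*$. It represents the configuration $(q,|u_1|,|u_2|)$. We view each $u_j$ as two tracks of equal length. Let $\Delta$ be the alphabet of records, taken disjoint from the alphabets of the testers.

A *transcript* is a sequence of records with the following properties:

- the first record represents the initial configuration;
- the last record, and no other, has the halting state;
- each later record has the state that $C$ enters from the preceding configuration;
- the string $u_j$ is nonempty after an increment of counter $j$.

The step taken by $C$ depends only on its state and on which counters are zero. Hence the transcripts form a regular language.

Two consecutive records and a counter $j$ determine a *comparison* $(x,x',z,z')$ as follows. The strings $x,x'$ are $x_j,x'_j$ of the earlier record. The string $z$ is the second track of $u_j$ in the earlier record, without its first letter if the step decrements counter $j$. The string $z'$ is the first track of $u_j$ in the later record, without its first letter if the step increments counter $j$. The counter is updated correctly if and only if $|z|=|z'|$.

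Call a transcript *valid* if $(x,x',z)$ and $(x,x',z')$ are exact in every comparison. Exactness of both triples forces $|z|=|z'|$, so a valid transcript describes a halting computation. Conversely, a halting computation has a valid transcript. Distinct comparisons use distinct fields and tracks, so each can be filled with an exact triple of the required length and with $z'=z$.

The NFA $B$ accepts every string that is not a transcript. On a transcript, it guesses a comparison and one string $\zeta\in\{z,z'\}$. It sends $x$ to the first tester and $x'$ to the second; both precede $\zeta$ in the input. It then does one of two things:

- it sends $\zeta$ to both testers and accepts if their answers agree;
- while reading $\zeta$, it sends the same guessed string shorter than $\zeta$ to both testers and accepts if their answers differ.

One of these checks can succeed exactly when $(x,x',\zeta)$ is not exact. Thus $N(B)$ is the complement of the set of valid transcripts, which proves the first claim.

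Now let $K$ be non-regular and deterministic context-free. By Jančar and Šíma [6, Theorem 1], there are strings $g_1,\dots,g_5$ and a language $K'\in\{K,\Gamma^*\setminus K\}$ such that, for all $m\ge0$ and $n\ge1$,
$$m=n\iff g_1g_2^mg_3g_4^{n-1}g_5\notin K'\ \text{ and }\ g_1g_2^mg_3g_4^{n}g_5\in K'.$$
Take $m=|z|+1$ and $n=|z'|+1$. The NFA can verify $|z|\ne|z'|$ with one tester: it guesses which of the two statements on the right fails, and produces that query while reading $z$ and $z'$. Let $B$ accept the non-transcripts and the transcripts in which some comparison has $|z|\ne|z'|$. Again, $N(B)=\Delta^*$ if and only if $C$ does not halt. ∎

**Corollary 11.** *A language $K$ is regular if and only if some decidable condition on $(K,2)$-plants follows from MOC and implies OC.*

*Proof.* If $K$ is regular, a $(K,2)$-plant can be converted to a generator, and SOC is such a condition by (1) and Theorem 7. Otherwise, Theorem 10 applies. ∎

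Finally, we return to the class of plants considered in [8], for which we obtain matching bounds.

**Theorem 12.** *For one-turn plants, every sound condition satisfied by all MOC plants is $\Pi^0_1$-hard, and every sound condition satisfied by all rich plants is $\Pi^0_2$-hard. Both bounds are attained: for these plants, MOC is $\Pi^0_1$-complete and OC is $\Pi^0_2$-complete.*

*Proof.* For a context-free plant, each of the statements $t\in A(L)$, $w\in P(L)$, and $w\in\mathrm{Obs}(t)$ says that $L$ meets a regular language, and is therefore decidable. By Definition 1, MOC is in $\Pi^0_1$ and OC is in $\Pi^0_2$.

The tester of $K=\{0^n1^n\mid n\ge1\}$ is generated by a deterministic one-turn pushdown automaton, and so is its composition with any generator. The first lower bound thus follows from Theorem 10.

For the second, we reduce from the $\Pi^0_2$-complete problem whether a Turing machine $M$ accepts $1^n$ for every $n\ge0$ [12]. In the standard reduction to the modified Post correspondence problem [5, Section 8.5], only the initial pair $(\#,\#q_01^n\#)$ depends on the input. The other pairs define morphisms $g,h\colon E^*\to\Gamma^*$, with $E\cap\Gamma=\emptyset$, such that
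$$M\text{ accepts }1^n\iff g(x)=q_01^n\#h(x)\text{ for some }x\in E^+.\tag{3}$$
Extending the construction of [8], take new events $a,c,d,@$ and define
$$X_0=\{d^n\,x\,@\,g(x)^R\,@^k\mid n\ge0,\ x\in E^+,\ k\ge1\},$$
$$X_1=\{d^n\,x\,@\,(q_01^n\#h(x))^R\,@^k\mid n\ge0,\ x\in E^+,\ k\ge1\}.$$
Let $H=\{a\}$, $I=\{c,d\}$, $O=E\cup\Gamma\cup\{@\}$, and
$$L=\{\varepsilon,a\}d^*O^*\ \cup\ X_0c\ \cup\ aX_1c .$$

This is a one-turn plant. While reading $d^nx$, the automaton pushes $q_01^n\#h(x)$ if the input started with $a$, and $g(x)$ otherwise. After the first $@$, it pops the stack and compares it with the input. It enables $c$ only after a complete match followed by $@^+$. If an event of $O$ causes a mismatch or violates the format, it moves to a state that reads only $O^*$.

For $y=d^n$, both strings of $T_y=\{d^n,ad^n\}$ have the observation set $d^nO^*$. For $y=d^nc$, we have $T_y=\{d^nc,ad^nc\}$, with observation sets $(X_0\cap d^nO^*)c$ and $(X_1\cap d^nO^*)c$. By (3), the intersection of these sets is infinite if $M$ accepts $1^n$ and empty otherwise.

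Hence $L$ is rich if $M$ accepts every $1^n$, and is not OC otherwise. Lemma 5 gives the second lower bound. Since MOC and OC are sound, and every rich plant is OC, the completeness claims follow. ∎

## 5. Conclusion

The undecidability theorem of [8] extends from OC to every sound condition that follows from MOC. In this form, it holds for linear, deterministic context-free plants and for generators with two testers of any non-regular language. It fails for generators alone, where the optimal complexity is PSPACE. For generators, a decidable sound condition can accept all almost MOC plants, but cannot accept all rich plants.

Our decidable conditions replace OC. We do not claim that they replace MOC in the results of [7] on supremal normal sublanguages. We also leave open whether a single tester suffices in Theorem 10 for every non-regular language.
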